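# Standard Errors Without Known Neighborhoods: A Trichotomy for Sparsely Dependent, Time-Ordered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ time-ordered observations have a common mean, bounded centered fourth moments, and an unknown dependency graph of bounded degree. We ask what must be known about the dependence in order to estimate the variance of the standardized mean from one realization. We answer this for every assumption on the covariance graph that survives deleting observations and edges. Uniformly consistent estimation is possible if and only if the assumption excludes at least one finite permutation pattern of links. The same condition decides whether uniformly valid confidence intervals of oracle length exist. No bound on the lags, decay of correlations or sign restriction is needed, and one estimator works whichever pattern is excluded. There are exactly three regimes: the minimax error is $O(n^{-1/3})$, or lies between two negative powers of $\log n$, or stays bounded away from zero. We also exhibit a class for which the variance is estimable although no uniformly convergent sieve of quadratic estimators covers it. The results are asymptotic, and our estimator is not intended for practical sample sizes.

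## 1 Introduction

With independent data, a confidence interval for an asymptotically linear estimator needs only the sample variance of its influence function values. With dependent data, the required variance is a sum of $n^2$ covariances. Adding up all the empirical cross products does not work, since after centering they sum to zero. Lag window and cluster-robust estimators therefore specify in advance which products to keep.

Davies and van der Laan [2014] considered an analyst who believes the dependence is sparse but cannot say where it is. Their Sieve Plateau method computes a variance estimate for each of many candidate dependence structures and looks for a plateau among the estimates. Its justification requires a sieve that is large enough to contain a structure covering the truth, yet small enough that its estimates converge uniformly. Their sufficient conditions achieve this by placing all candidates inside one known graph of bounded degree. This leaves open the question behind the method: how little can one know about the dependence and still obtain a correct standard error?

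Several neighboring questions have answers. Kojevnikov and Song [2023] characterize the known cluster structures under which the variance is consistently estimable. Aronow et al. [2016] obtain conservative intervals from degree constraints. Cao et al. [2021] learn clusters from an observed dissimilarity, and Hounyo [2026] selects among candidate dependence corrections. At the other extreme is the broken sample problem, in which two samples are paired by a completely unknown permutation. There a fixed, imperfect correlation between scalar Gaussian variables cannot be consistently detected [Bai and Hsing, 2005; Jiao et al., 2025].

We show that, among assumptions closed under deletion, the broken sample is the only obstruction. Under bounded degree and moment conditions, the variance can be estimated as soon as one finite pattern of links is known never to occur. For example, each observation may be correlated with an earlier one at an unknown lag of order $n$, and the lag may vary in any way that preserves order.

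The argument has three parts. By the theorem of Marcus and Tardos [2004], a graph avoiding a pattern stays sparse when time is aggregated into longer periods. Correlations therefore leave a trace of constant size at many time scales. A polynomial of growing degree combines these traces into data-dependent weights for the cross products.

The idea of accumulating evidence over $\log n$ scales comes from work on detecting a path of elevated means in independent noise [Arias-Castro et al., 2008], where Chatterjee and Zeitouni [2018] use multiscale polynomial statistics. Our problem differs in that we must estimate a signed total, and must compute the weights and the products from the same dependent sample. Reusing the sample creates a bias of first order, which we calculate and remove.

Section 2 defines the estimation problem. Section 3 constructs the estimator, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the appendices.

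**Notation conventions.** We write $[n]=\{1,\dots,n\}$, $\mathrm i=\sqrt{-1}$ and $\operatorname{sinc}u=(\sin u)/u$, with $\operatorname{sinc}0=1$. For a matrix $\Gamma$ and index sets $R,R'$, the sum of the entries in $R\times R'$ is $\Gamma(R,R')$, and the sum of their absolute values is $|\Gamma|(R,R')$. The positive semidefinite order is $\preceq$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. Positive constants $c,C$ may change from line to line.

## 2 Target Parameter

We observe $X=(X_1,\dots,X_n)\sim P$, where every $X_t$ has the same unknown mean $\psi$. The target is
$$\sigma^2=\sigma^2(P)=\operatorname{Var}\Big(n^{-1/2}\sum_{t=1}^nX_t\Big).$$
For an asymptotically linear estimator with influence function values $D_t$, take $X_t=\psi+D_t$. Corollary 3 allows these values to be estimated.

Fix $d\ge1$ and $B\ge3$. Throughout we assume the following.

1. **Moments.** $\mathbb E(X_t-\psi)^4\le B$ for all $t$.
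2. **Bounded degree.** There is an unknown graph on $[n]$ of maximum degree at most $d$ such that subvectors of $X$ indexed by disjoint sets with no edge between them are independent.

The *covariance graph* $G(P)$ joins $t\ne u$ when $\operatorname{Cov}(X_t,X_u)\neq0$. Its vertices are ordered by time.

We represent knowledge about the dependence by an infinite class $\mathcal C$ of finite ordered graphs. We require $\mathcal C$ to be *deletion-closed*: deleting edges or vertices from a member, and relabeling in order, gives another member. Thus the knowledge remains true if some observations go missing or some correlations vanish. An upper bound on the lag is one such assumption.

Let $\mathcal P_n(\mathcal C)$ consist of the laws satisfying conditions 1 and 2 with $G(P)\in\mathcal C$. The minimax error is
$$\mathcal R_n(\mathcal C)=\inf_{\tilde\sigma^2}\ \sup_{P\in\mathcal P_n(\mathcal C)}\mathbb E_P\min\{1,|\tilde\sigma^2-\sigma^2(P)|\}.$$

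For a permutation $g$ of $[k]$, the *pattern* $G_g$ is the graph on $[2k]$ with edges $\{t,k+g(t)\}$, $t\in[k]$. It is increasing or decreasing if $g$ is. A graph *avoids* a pattern if deletions cannot reduce it to that pattern.

Call a graph on $[n]$ *$K$-sparse under aggregation* if, for every $m$ and every partition of $[n]$ into $m$ intervals, at most $Km$ ordered pairs of intervals are equal or joined by an edge.

## 3 A Multiscale Variance Estimator

Put $q=\lfloor(\log n)^{1/42}\rfloor$. If $q<2$, set $\hat\sigma^2=0$. Otherwise let
$$L=q^3,\qquad W=q^{13},\qquad J=q^{15},\qquad \Omega=q^{-12},\qquad M=L^{2W}.$$
These choices give $M^{2J}\le n$. We have not optimized the exponents. Carry out steps 1 to 3 for each $m=M^j$ with $J<j\le2J$.

1. **Aggregate.** Assign time $t$ to *cell* $\lceil mt/n\rceil$, and set
$$Z_a=\sqrt{m/n}\sum_{t\text{ in cell }a}(X_t-\bar X),\qquad a\in[m].$$

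2. **Describe the surroundings of each cell.** For $0\le l\le2W$, divide $[m]$ into consecutive blocks of $L^l$ cells, and let $I_l(a)$ be the block containing $a$. Define the *regions* $R_0(a)=\{a\}$ and $R_l(a)=I_l(a)\setminus I_{l-1}(a)$, and call $l$ their level. Put
$$V_l(a)=L^{-l/2}\sum_{u\in R_l(a)}Z_u,\qquad \phi_p(a)=V_{2p-1}(a)V_{2p}(a),\quad p\in[W].$$

3. **Weight the cross products.** With $\mathbb E_\omega$ denoting the uniform average over $\omega\in[-\Omega,\Omega]$, compute
$$h_{ab}=1-\prod_{p=1}^W\{1+\mathrm i\omega\,\phi_p(a)\phi_p(b)\},\qquad Q(Z)=\frac1{2m}\sum_{a,b}Z_aZ_b\,\mathbb E_\omega h_{ab}.\tag{1}$$
This is a real polynomial in $Z$.

4. **Average.** Let $\hat\sigma^2$ be the average of the $J$ values of $Q$.

### 3.1 Rationale

For an $m\times m$ covariance matrix $\Gamma$, define
$$x_l(a,b)=L^{-l}\,\Gamma(I_l(a),I_l(b)),\qquad y_p=x_{2p-1}x_{2p},\qquad s=\sum_{p=1}^Wy_p,$$
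$$\Psi(\Gamma)=\frac1m\sum_{a,b}\Gamma_{ab}\{1-\operatorname{sinc}(\Omega s(a,b))\}.\tag{2}$$
Appendix A shows that $Q$ estimates $\Psi(\Gamma)$. The factor $1/2$ in (1) is needed because the correlation between weights and products contributes a second copy of $\Psi(\Gamma)$.

Most pairs of cells have $s$ near zero and receive almost no weight, which keeps the variance small. Under sparsity, the pairs that contribute to $\sigma^2$ have $s$ of order $W$ at most resolutions. Since $\Omega W=q\to\infty$, they receive weight close to one. Appendix B makes this precise.

## 4 Supporting Theory

Theorem 1 classifies all deletion-closed assumptions.

**Theorem 1.** *Let $\mathcal C$ be an infinite deletion-closed class. Exactly one of the following cases holds. The bounds apply for $n\ge8$, with constants depending only on $\mathcal C,d,B$.*

*(I) $\mathcal C$ omits some increasing pattern and some decreasing pattern. Then $\mathcal R_n(\mathcal C)\le Cn^{-1/3}$.*

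*(II) $\mathcal C$ contains all increasing patterns or all decreasing patterns, but omits some pattern. Then*
$$c(\log n)^{-1}\le\mathcal R_n(\mathcal C)\le C(\log n)^{-1/84}.$$

*(III) $\mathcal C$ contains every pattern. Then $\mathcal R_n(\mathcal C)\ge c$.*

*The lower bounds hold already for Gaussian data with nonnegative covariances.*

Bounded lags fall under (I). For an example of (II), call a set of edges $\{t-\tau(t),t\}$ an order-preserving delay if $t-\tau(t)$ is nondecreasing on the times where it is defined. The graphs that are unions of $r$ such delays include every increasing pattern, and avoid the decreasing pattern of length $r+1$. This class covers $r$ unknown seasonal lags of arbitrary size, as well as drifting lags.

A deletion-closed class omits a pattern exactly when it has at most $C^n$ members on $n$ vertices [Balogh et al., 2006; Klazar and Marcus, 2007]. So the variance is consistently estimable exactly when the number of candidate structures grows at most exponentially.

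The upper bound in (II) follows from the next result, which does not involve a class.

**Theorem 2.** *Assume conditions 1 and 2, and suppose $G(P)$ is $K$-sparse under aggregation. Then, for $n\ge2$,*
$$\mathbb E_P\min\{1,|\hat\sigma^2-\sigma^2|\}\le C(d,B,K)\,(\log n)^{-1/84}.$$
*The estimator $\hat\sigma^2$ does not depend on $d$, $B$ or $K$.*

We next turn to intervals. Let $z$ be the $0.975$ standard normal quantile.

**Corollary 3.** *Fix $v\in(0,1]$, and restrict $\mathcal P_n(\mathcal C)$ to laws with $\sigma^2\ge v$.*

*(a) If $\mathcal C$ omits a pattern, the interval $\bar X\pm z\{\max(\hat\sigma^2,0)/n\}^{1/2}$ has coverage tending to $0.95$. Its length divided by the oracle length $2z\sigma/\sqrt n$ tends to one in probability. Both limits are uniform over the model.*

*(b) If $\mathcal C$ contains every pattern, no sequence of intervals has both uniform asymptotic coverage at least $0.95$ and the length property in (a).*

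*(c) Consider any sequence of laws as in (a), with $X_t=\psi+D_t$. Suppose $\psi_n=\bar X+o_P(n^{-1/2})$, and that estimates $\hat D_t$ satisfy*
$$\max_{u\le n}\Big|\sum_{t\le u}(\hat D_t-D_t-c_n)\Big|=O_P(n^{1/2-\delta})$$
*for some $\delta>0$ and random scalars $c_n$. Then the interval centered at $\psi_n$, with $\hat\sigma^2$ computed from $\hat D$, has coverage tending to $0.95$.*

Finally, these results are out of reach of uniformly convergent sieves. When the mean is known to be zero, a sieve element has the form $X^\top HX/n$, where $H$ is a fixed symmetric matrix with unit diagonal. Say that $H$ *covers* a graph if it equals one on every edge.

**Proposition 4.** *Let $n$ run through powers of two. Let $\mathcal H_n$ be a finite family of such matrices, and suppose every perfect matching on $[n]$ avoiding $G_{2413}$ is covered by some member. For independent standard normal observations, $\max_{H\in\mathcal H_n}|X^\top HX/n-1|$ does not tend to zero in probability.*

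Thus no sieve covering this class satisfies the uniform convergence hypothesis in Theorem 1 of Davies and van der Laan [2014], although $\hat\sigma^2$ is uniformly consistent over the class.

## 5 Discussion and Future Directions

For time-ordered data of bounded dependence degree, it is enough to know that the dependence remains sparse under aggregation. One need not know its location, range or sign. The price is slow convergence. Once a deletion-closed assumption permits an arbitrary order-preserving delay, no method has error of smaller order than $1/\log n$.

Our estimator establishes what is possible, but it is trivial until $n$ is astronomically large. We have not determined the exponent of $\log n$ in case (II), which may depend on the class. Other open problems are to allow growing degrees and to classify assumptions that are not deletion-closed.

## APPENDIX A. The Statistic $Q$ for Gaussian Data

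In this appendix $Z\sim N(0,\Gamma)$ has dimension $m=NM$, and $\sum_b|\Gamma_{ab}|\le\Lambda$ for every $a$, where $\Lambda\ge1$. In particular $\Gamma\preceq\Lambda I$ and $|x_l|\le\Lambda$. Constants depend only on $\Lambda$, the integer $q$ is large in terms of $\Lambda$, and $|\omega|\le\Omega$. Note that $\Omega W=q$ and $L\Omega=q^{-9}$.

**Proposition 5.** *If $N\ge M^J$, then $|\mathbb EQ(Z)-\Psi(\Gamma)|\le C/q$ and $\operatorname{Var}Q(Z)\le C/q$.*

We repeatedly use three consequences of the row sum bound:
$$|\Gamma|(R,R')\le\Lambda\min(|R|,|R'|),\qquad \sum_l|\Gamma|(R,R_l(b))\le\Lambda|R|,\qquad \sum_b|\Gamma|(R,I_l(b))\le\Lambda|R|L^l.\tag{3}$$

For a pair $(a,b)$, regard $\phi_p(a)$ and $\phi_p(b)$, $p\in[W]$, as $2W$ distinct formal variables, even when their values coincide. We call them *nodes*. Each has an index $p$ and a side, $a$ or $b$. The function $h_{ab}$ is affine in each node. The next two lemmas hold for every $N\ge1$.

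**Lemma 6.** *Write $\xi_p=\phi_p(a)\phi_p(b)$.*

*(i) A derivative of $h_{ab}$ in a set of nodes having exactly $j\ge0$ distinct indices has $L^2$ norm at most $C(C\Omega)^j$.*

*(ii) For every $\alpha\subset[W]$,*
$$\Big\|\prod_{p\in\alpha}(1+\mathrm i\omega\xi_p)-\exp\Big(\mathrm i\omega\sum_{p\in\alpha}y_p(a,b)\Big)\Big\|_2\le Cq^{-2}.$$

*Proof.* Let $U_p\in\mathbb R^4$ list the four Gaussian factors of $\xi_p$. The regions of a given cell are disjoint, so $(U_1,\dots,U_W)$ has covariance at most $2\Lambda I$.

We use Theorem 1(i) of Chen et al. [2015]. It states that if a centered Gaussian vector $(U'_1,\dots,U'_W)$ has covariance at most $r$ times its block diagonal, then $\mathbb E\prod f_p(U_p')\le\prod\|f_p(U'_p)\|_r$ for nonnegative $f_p$. Take $U'_p$ to be $U_p$ plus independent standard normal noise, and $r=2\Lambda+1$. For convex $f_p$, conditional Jensen's inequality gives $\mathbb E\prod f_p(U_p)\le\mathbb E\prod f_p(U_p')$. Hence, for every $\alpha\subset[W]$,
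$$\mathbb E\prod_{p\in\alpha}(1+|U_p|^{16})\prod_{p\notin\alpha}(1+\Omega^2|U_p|^8)\le C^{|\alpha|}(1+C\Omega^2)^W\le C^{|\alpha|+1}.\tag{4}$$
Differentiation at index $p$ replaces its factor by $\mathrm i\omega$ times $1$, $\phi_p(a)$ or $\phi_p(b)$. So (4) proves (i).

For (ii), telescoping gives
$$\Big|\prod_{p\in\alpha}(1+\mathrm i\omega\xi_p)-\prod_{p\in\alpha} e^{\mathrm i\omega\xi_p}\Big|\le\sum_p\Omega^2\xi_p^2\prod_{p'\ne p}|1+\mathrm i\omega\xi_{p'}|.$$
The right side has $L^2$ norm at most $C\Omega^2W$ by (4). The Gaussian Poincaré inequality gives $\operatorname{Var}\sum_{p\in\alpha}\xi_p\le CW$. By (3), $\operatorname{Cov}(V_l(a),V_l(b))=x_l+O(1/L)$, while variables $V$ at adjacent levels have covariance $O(L^{-1/2})$. Wick's formula then gives $\mathbb E\xi_p=y_p+O(1/L)$. The total error is at most $C(\Omega^2W+\Omega\sqrt W+\Omega W/L)\le Cq^{-2}$. ∎

A node of index $p$ has two regions, of levels $2p-1$ and $2p$. A *path* $\gamma$ of length $k\ge0$ is a sequence of $k$ distinct nodes, with one region of each declared its entrance and the other its exit. The path starts from the exit $R_0(a)$ and finishes at the entrance $R_0(b)$. It therefore makes $k+1$ steps, each from an exit to the next entrance. Its weight is
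$$w_\gamma(a,b)=\prod_{\text{steps}}\Gamma(\text{exit},\text{entrance})\prod_{\text{nodes}}L^{-(4p-1)/2}.$$
The *crossing step* is the first step that enters a region on side $b$. The level of that region is the *crossing level*, which is zero exactly when the path has no node on side $b$. Let $\partial_\gamma$ denote differentiation in the nodes of $\gamma$.

**Lemma 7.** *(i) If $H$ is a polynomial in the nodes that is affine in each, then*
$$\mathbb E[Z_aZ_bH]=\sum_\gamma w_\gamma(a,b)\,\mathbb E\,\partial_\gamma H.$$

*(ii) Fix $a$, $k$ and $l$. The sum of $|w_\gamma(a,b)|$ over all $b$, and all paths of length $k$ with crossing level $l$, is at most $C(C\sqrt L)^k$.*

*Proof.* Apply Gaussian integration by parts to $Z_a$. The derivative either falls on $Z_b$, which ends the path, or falls on one factor of a node. In the second case the node's other factor remains, and we integrate it by parts in turn. No node is visited twice, since $H$ is affine in each. This proves (i).

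For (ii), fix the position of the crossing step, for which there are at most $k+1$ choices. The normalization of a node is at most $\sqrt L\,L^{-l'}$, where $l'$ is the level of either of its regions. Take out the factors $\sqrt L$. For a node before the crossing, use its exit level and attach $L^{-l'}$ to the following step. For a node after the crossing, use its entrance level and attach $L^{-l'}$ to the preceding step.

With $l$ fixed, the crossing step does not depend on the later choices. Sum over the nodes after the crossing, from first to last, identifying each by its exit and dropping all restrictions. Each sum contributes at most $2\Lambda$, by the second bound in (3) applied to both sides.

Only the crossing step now depends on $b$. It carries the normalizations of both its regions, so its sum over $b$ is at most $\Lambda$ by the third bound in (3). Finally sum over the earlier nodes, from last to first, identifying each by its entrance. Each contributes at most $\Lambda$. ∎

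Reversing a path exchanges the two sides. So the bound in (ii) also holds for the paths of length $k$ with no node on side $a$, when $b$ is fixed and we sum over $a$.

### A.1 The mean

Apply Lemma 7(i) to each term of $m^{-1}\sum_{a,b}\mathbb E[Z_aZ_bh_{ab}]$, and put
$$\Psi_\omega=m^{-1}\sum_{a,b}\Gamma_{ab}\{1-e^{\mathrm i\omega s(a,b)}\}.$$
The empty path contributes $\Psi_\omega+O(q^{-2})$, by Lemma 6(ii).

Three kinds of paths are negligible, by Lemmas 6(i) and 7(ii) and by (3).

- A path with $j\ge2$ distinct indices has length at most $2j$, and there are $2W+1$ crossing levels. These paths contribute at most $CW\sum_{j\ge2}(CL\Omega)^j=O(q^{-5})$.
- Paths with one node contribute $O(\sqrt L\,\Omega)$. We use reversal if the node is on side $b$.
- Consider the paths that visit $\phi_p(a)$ and then $\phi_p(b)$. Bound the last step by $\Lambda$, sum the middle step over $b$, and sum the first step over its entrance. The total weight is at most $CL$, so the contribution is $O(L\Omega)$.

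There remain the paths that visit $\phi_p(b)$ and then $\phi_p(a)$. With $\beta=L^{2p-1}$, their weights are
$$\frac{\Gamma(a,R_{l_1}(b))\ \Gamma(R_{l_2}(b),R_{l_3}(a))\ \Gamma(R_{l_4}(a),b)}{\beta^2L},\qquad \{l_1,l_2\}=\{l_3,l_4\}=\{2p-1,2p\}.$$
When $(l_1,l_4)$ is $(2p-1,2p)$, $(2p,2p)$ or $(2p,2p-1)$, sum over $b$ the absolute value of the first, second or third factor respectively, and bound the other two by (3). Each case gives at most $\Lambda^3/L$. Together they contribute $O(\Omega W/L)=O(q^{-2})$.

When $l_1=l_4=2p-1$, replace each region by its block. The weight becomes
$$\tilde w_p(a,b)=\beta^{-1}\,\Gamma(a,I_{2p-1}(b))\ x_{2p}(a,b)\ \Gamma(I_{2p-1}(a),b).$$
A region and its block differ by a block $L$ times smaller. So (3) shows that the absolute change, summed over $b$, is at most $C/L$, which again costs $O(q^{-2})$ in total. It also shows $\sum_b|\tilde w_p|\le C$.

By Lemma 6(ii), the derivative attached to this path has expectation
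$$-\mathrm i\omega\Big\{\exp\Big(\mathrm i\omega\sum_{r\ne p}y_r\Big)+O(q^{-2})\Big\}.$$
The error term contributes $O(\Omega Wq^{-2})=O(1/q)$ in total.

We may also drop the indices $r<p$ from the exponent. Indeed, $|\tilde w_p|\le\Lambda^3/\beta$ and $\sum_b|y_r(a,b)|\le\Lambda^2L^{2r}$. Hence $\sum_b|\tilde w_p|\sum_{r<p}|y_r|\le C$, and the total cost is $O(\Omega^2W)$.

Let $s_p=\sum_{r>p}y_r$. Both $s_p$ and $x_{2p}$ are constant on each product $I\times I'$ of blocks of level $2p-1$, and
$$\sum_{a\in I,\,b\in I'}\tilde w_p=\beta^{-1}\Gamma(I,I')^2x_{2p}=\Gamma(I,I')\,y_p.$$
Up to $O(1/q)$, the remaining paths therefore contribute
$$\frac1m\sum_{a,b}\Gamma_{ab}\sum_{p=1}^W(-\mathrm i\omega y_p)e^{\mathrm i\omega s_p}.$$
Since $-\mathrm i\omega y_pe^{\mathrm i\omega s_p}=e^{\mathrm i\omega s_p}-e^{\mathrm i\omega s_{p-1}}+O(\Omega^2)$, this telescopes to $\Psi_\omega+O(\Omega^2W)$.

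The sum over all paths is thus $2\Psi_\omega+O(1/q)$. Averaging over $\omega$ and dividing by two proves the first claim of Proposition 5.

### A.2 The variance

Call the $N$ blocks of $M$ cells *units*. For a unit $U$ and a nonempty $\alpha\subset[W]$, define
$$F_\alpha(Z_U)=M^{-1/2}\sum_{a\in U}Z_a\prod_{p\in\alpha}\phi_p(a),\qquad T_\alpha=N^{-1/2}\sum_UF_\alpha(Z_U).$$
Each $F_\alpha$ is odd, so $\mathbb ET_\alpha=0$. It is also multilinear, because the regions of a cell are disjoint.

We have $2Q=\sum_\alpha A_\alpha T_\alpha^2$, with real coefficients $A_\alpha=-\mathbb E_\omega(\mathrm i\omega)^{|\alpha|}$. Let $A=\operatorname{diag}(A_\alpha)$ and $\Sigma=\operatorname{Cov}(T)$. Writing $\kappa$ for a joint cumulant,
$$\operatorname{Var}(2Q)=2\operatorname{tr}(A\Sigma A\Sigma)+\sum_{\alpha,\alpha'}A_\alpha A_{\alpha'}\,\kappa(T_\alpha,T_\alpha,T_{\alpha'},T_{\alpha'}).\tag{5}$$

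*The cumulant term.* Each $F_\alpha$ has degree at most $2W+1$, and its absolute coefficients sum to at most $M^{2W+1}$. The joint cumulant of four Gaussian monomials is the sum over the Wick pairings that connect them. For each pairing, sum over three of the four units along a spanning tree, using the row sum bound, and bound the other covariances by $\Lambda$. This gives
$$|\kappa|\le N^{-1}M^{8W+4}\{(8W+4)\Lambda\}^{4W+2}.$$
Since $\sum|A_\alpha|\le e^q$ and $N\ge M^{q^2W}$, the last term of (5) is $O(1/q)$.

*Reduction to independent units.* Let $\Gamma^\times$ be $\Gamma$ with its within-unit entries set to zero. Let $\eta\sim N(0,\Lambda I-\Gamma^\times)$ be independent of $Z$, and put $Y=Z+\eta$. The vectors $Y_U$ are independent, and their covariances have absolute row sums at most $2\Lambda$.

Within a unit, the coordinates of $\eta$ are independent. Multilinearity therefore gives $\mathbb E[F_\alpha(Y_U)\mid Z]=F_\alpha(Z_U)$. By Jensen's inequality and oddness,
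$$\Sigma\preceq\Sigma^+:=N^{-1}\sum_U\mathbb E\,F(Y_U)F(Y_U)^\top.$$
Both $A\Sigma A$ and $A\Sigma^+A$ are positive semidefinite, so $\operatorname{tr}(A\Sigma A\Sigma)\le\operatorname{tr}(A\Sigma^+A\Sigma^+)$.

Let $Y'$ be an independent copy of $Y$. The last trace is the average over $U,U'$ of $\mathbb E\{\sum_\alpha A_\alpha F_\alpha(Y_U)F_\alpha(Y'_{U'})\}^2$. By Jensen's inequality in $\omega$, it suffices to prove that for each $\omega,U,U'$,
$$\mathbb E\Big|M^{-1}\sum_{a\in U,\,b\in U'}Y_aY'_b\,h_{ab}\Big|^2\le C/q.\tag{6}$$
Here $\phi_p(a)$ is computed from $Y$ and $\phi_p(b)$ from $Y'$. Lemma 6 applies to the Gaussian vector $(Y_U,Y'_{U'})$, for which every $y_p(a,b)$ is zero. In particular $\|h_{ab}\|_2\le Cq^{-2}$.

*Proof of (6).* Expand the square, and apply Lemma 7(i) first in $Y$ and then in $Y'$. The result is
$$M^{-2}\sum_{a,a',b,b'}\ \sum_{\gamma,\gamma'}w_\gamma(a,a')\,w_{\gamma'}(b,b')\ \mathbb E\,\partial_\gamma\partial_{\gamma'}\big(h_{ab}\overline{h_{a'b'}}\big).$$
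Let $j$ and $j'$ count the distinct indices at which $h_{ab}$ and $\overline{h_{a'b'}}$ are differentiated. The two paths have total length at most $2(j+j')$. The expectation has modulus at most $C(C\Omega)^{j+j'}$, by Cauchy–Schwarz and Lemma 6(i). We use Lemma 7(ii) in four cases.

- If $j=j'=0$, the contribution is $O(q^{-4})$.
- If $j\ge1$ and $j'=0$, both crossing levels are zero, and the contribution is $O(L\Omega)$. Reversal handles $j=0$, $j'\ge1$.
- If $j=j'=1$, both crossing levels lie in $\{0,2p-1,2p\}$ for a single $p$. There are at most $9W$ such pairs of levels, so the contribution is $O(W(L\Omega)^2)=O(q^{-5})$.
- If $j+j'\ge3$, the contribution is $O(W^2(L\Omega)^3)=O(1/q)$.

This proves (6) and completes the proof of Proposition 5. ∎

## APPENDIX B. Proof of Theorem 2

Constants now depend on $d,B,K$, and we may assume $n$ is large. Let $m=M^{2J}$, and define
$$S_a=\sqrt{m/n}\sum_{t\text{ in cell }a}(X_t-\psi),\qquad\Gamma=\operatorname{Cov}(S).$$
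The absolute row sums of $\Gamma$ are at most $\Lambda=2(d+1)\sqrt B$, and $m^{-1}\sum_{a,b}\Gamma_{ab}=\sigma^2$. The same statements hold for the analogous covariance matrix $\Gamma^{(j)}$ with $M^j$ cells. The cell partitions are nested.

### B.1 The weighted total is close to $\sigma^2$

Put the measure $\mu(a,b)=|\Gamma_{ab}|/m$ on $[m]^2$. Its total mass is at most $\Lambda$. For a point in its support, let $E_r$ be the aligned square of side $L^r$ containing that point, and set
$$f_r=\Gamma(E_r)/|\Gamma|(E_r),\qquad \nu_r=L^{-r}|\Gamma|(E_r).$$
The $f_r$ are conditional $\mu$-expectations of $\operatorname{sign}\Gamma_{ab}$ along nested partitions, so their increments are orthogonal. By sparsity, at most $Km/L^r$ squares of side $L^r$ have positive mass, and each contributes $L^r/m$ to $\int\nu_r^{-1}d\mu$. Hence
$$\sum_r\int(f_r-f_{r-1})^2d\mu\le\Lambda,\qquad\int\nu_r^{-1}d\mu\le K.\tag{7}$$

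Fix $j$ and put $r=2W(2J-j)$. The quantity $x_l$ for $\Gamma^{(j)}$ equals $f_{r+l}\nu_{r+l}$. With $s$ computed from $\Gamma^{(j)}$,
$$\sigma^2-\Psi(\Gamma^{(j)})=\int f_r\operatorname{sinc}(\Omega s)\,d\mu.$$
Let
$$\Delta_j=\max_{1\le l\le2W}|f_{r+l}-f_r|,\qquad D=\sum_{p=1}^W\nu_{r+2p-1}\nu_{r+2p}.$$
All the $f$'s lie in $[-1,1]$, so $|s-f_r^2D|\le2\Delta_jD$. It follows that $|f_r|\le\sqrt{|s|/D}+\sqrt{2\Delta_j}$.

Now $\sqrt{|s|}\,|\operatorname{sinc}(\Omega s)|\le\Omega^{-1/2}$. Jensen's inequality and the arithmetic–geometric mean inequality give
$$D^{-1/2}\le W^{-1/2}\,\frac1{2W}\sum_{l=1}^{2W}\nu_{r+l}^{-1}.$$
Using (7) and Hölder's inequality,
$$|\sigma^2-\Psi(\Gamma^{(j)})|\le\frac K{\sqrt{\Omega W}}+C\Big(\int\Delta_j^2\,d\mu\Big)^{1/4}.$$
Different values of $j$ use disjoint sets of increments. So $\sum_j\int\Delta_j^2d\mu\le2W\Lambda$, by Cauchy–Schwarz and (7). Since $W/J=q^{-2}$,
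$$\frac1J\sum_{j=J+1}^{2J}|\sigma^2-\Psi(\Gamma^{(j)})|\le Cq^{-1/2}.\tag{8}$$

### B.2 Centering

Consider the resolution with $M^j=NM$ cells, so that $N\ge M^J$. Centering at $\bar X$ subtracts from coordinate $a$ the sum of all coordinates times the fraction of observations in cell $a$. This fraction is at most $2/M^j$. The resulting covariance $\tilde\Gamma^{(j)}$ therefore differs from $\Gamma^{(j)}$ by at most $8\Lambda/M^j$ in each entry, and its absolute row sums are at most $9\Lambda$.

Each $x_l$ changes by $O(1/N)$, so $s$ changes by $O(W/N)$. By (3), the average of $|s(a,b)|$ over all pairs is also $O(W/N)$. The function $1-\operatorname{sinc}$ is Lipschitz and vanishes at zero. Hence
$$|\Psi(\tilde\Gamma^{(j)})-\Psi(\Gamma^{(j)})|\le Cq/N.\tag{9}$$

Write $\hat\sigma^2=\Theta(S)$, where the polynomial $\Theta$ includes the centering and aggregation. Let $S^*\sim N(0,\Gamma)$. Proposition 5, (8) and (9) give
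$$\mathbb E|\Theta(S^*)-\sigma^2|\le Cq^{-1/2}.\tag{10}$$

### B.3 Normal approximation

Let $f$ be smooth and compactly supported, with all third partial derivatives bounded by $C_f$. The usual Stein interpolation argument gives
$$|\mathbb Ef(S)-\mathbb Ef(S^*)|\le C\,C_f\,m^{3/2}n^{-1/2}.\tag{11}$$
For completeness, write $S=\sum_t\zeta_t$, where the vector $\zeta_t$ is the contribution of $X_t$. Let $\mathcal N_t$ be the closed neighborhood of $t$ in the dependency graph. Take $S^*$ independent of $X$, and put $S_\lambda=\sqrt\lambda S+\sqrt{1-\lambda}S^*$. Then
$$2\frac d{d\lambda}\mathbb Ef(S_\lambda)=\sum_t\mathbb E\Big[\lambda^{-1/2}\zeta_t^\top\nabla f(S_\lambda)-\sum_{u\in\mathcal N_t}\operatorname{tr}\{\mathbb E(\zeta_u\zeta_t^\top)\nabla^2f(S_\lambda)\}\Big].$$
Removing the summands in $\mathcal N_t$ from $S_\lambda$ makes it independent of $\zeta_t$. Taylor's theorem therefore replaces the first term by $\sum_{u\in\mathcal N_t}\zeta_t^\top\nabla^2f(S_\lambda)\zeta_u$. Next remove the summands in $\mathcal N_t\cup\mathcal N_u$ from the argument of both Hessians. The two terms then cancel in expectation. The errors are at most $C\,C_f(m/n)^{3/2}$ for each $t$, which proves (11).

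The polynomial $\Theta$ has degree at most $4W+2$, and its absolute coefficients sum to at most $m^{CW}$. On the ball of radius $2m$, its partial derivatives of order at most three are thus bounded by $m^{CW}$. Moreover,
$$m^{CW}=\exp\{O(q^{41}\log q)\}=n^{o(1)}.\tag{12}$$

Choose a smooth $\ell:\mathbb R\to[0,1]$ within $1/q$ of $\min(1,|\cdot|)$, with its first three derivatives bounded by $Cq^2$. Let $f$ be $\ell(\Theta-\sigma^2)$ times a smooth cutoff that equals one on the ball of radius $m$ and vanishes outside radius $2m$. The bound in (11) is then $n^{-1/2+o(1)}$. Each of $S$ and $S^*$ leaves the smaller ball with probability at most $\Lambda/m$. With (10), this gives
$$\mathbb E\min\{1,|\hat\sigma^2-\sigma^2|\}\le Cq^{-1/2}\le C(\log n)^{-1/84}.\qquad∎$$

## APPENDIX C. Proof of Theorem 1

The three cases are exclusive and exhaustive by their definitions.

### C.1 Upper bounds

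*Case (II).* Suppose $\mathcal C$ omits $G_g$, where $g$ permutes $[k]$. We use a standard contraction argument. Given a member of $\mathcal C$ and a partition into $m$ intervals, form the $m\times m$ zero-one matrix with a one at $(a,b)$ when $a<b$ and intervals $a$ and $b$ are joined. Define $g'(t)=g(t)+1$ for $t\le k$, and $g'(k+1)=1$.

Suppose some submatrix has ones at all positions of the permutation matrix of $g'$. Its last row meets its first column in a one, so all its rows precede all its columns. Choosing an edge for each of its other $k$ required ones produces $G_g$, a contradiction.

The theorem of Marcus and Tardos [2004] states that an $m\times m$ zero-one matrix with no such submatrix has at most $c_{g'}m$ ones. So every member of $\mathcal C$ is $(2c_{g'}+1)$-sparse under aggregation, and Theorem 2 applies.

*Case (I).* By the Erdős–Szekeres theorem, a large matching across a cut in time contains a long increasing or decreasing pattern. Such matchings therefore have bounded size. As degrees are bounded, at most $C$ edges of $G(P)$ cross any cut.

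Use $m=\lceil n^{2/3}\rceil$ cells and the batch means estimator $|Z|^2/m$. With $S$ defined as in Appendix B for this $m$, we have $\mathbb E|S|^2/m=\sigma^2+O(m/n)$. The variance of $|S|^2/m$ is $n^{-2}$ times a sum of $O(n)$ nonzero fourth cumulants and $O(n^2/m)$ nonzero products of covariances. It is therefore $O(1/m)$. Also $\mathbb E|Z-S|^2\le C$, so centering costs $O(m^{-1/2})$. The risk is $O(m/n+m^{-1/2})=O(n^{-1/3})$.

### C.2 Lower bounds

Split $[n]$ into a left and a right interval, and let $g$ be an injection from the left into the right. Let $P_g=N(0,I+\theta_g)$, where the symmetric matrix $\theta_g$ equals $\rho\in(0,1)$ on the matched pairs and zero elsewhere. Let $P_0=N(0,I)$. A Gaussian integral gives
$$\int\frac{dP_g}{dP_0}\frac{dP_{g'}}{dP_0}\,dP_0=\det(I-\theta_g\theta_{g'})^{-1/2}=\prod_{\text{cycles}}(1-\rho^{2\,\mathrm{length}})^{-1},\tag{13}$$
where the product is over the cycles of the partial map $g'^{-1}\circ g$.

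Suppose $g$ is random, every $P_g$ lies in the model with $\sigma^2=1+\Delta\le2$, and (13) has mean at most $2$ for an independent copy $g'$. Then the mixture is within total variation distance $1/2$ of $P_0$. The usual testing bound gives $\mathcal R_n\ge\Delta/8$.

*Case (III).* This is the known broken sample calculation [Bai and Hsing, 2005; Jiao et al., 2025]. Take $\rho=1/2$ and a uniform bijection between two sets of size $k=\lfloor n/2\rfloor$. By the cycle index formula, the mean of (13) is the coefficient of $x^k$ in
$$\exp\Big\{\sum_{l\ge1}\frac{x^l}{l(1-4^{-l})}\Big\}=\prod_{j\ge0}(1-4^{-j}x)^{-1}.$$
This coefficient is at most $\prod_{j\ge1}(1-4^{-j})^{-1}<2$. Here $\Delta=k/n\ge1/3$.

*Case (II).* We construct a random delay in the spirit of the unpredictable paths of Benjamini et al. [1998]. Suppose $\mathcal C$ contains all increasing patterns. In the decreasing case, reverse the right interval. The graph of any increasing injection lies in $\mathcal C$, because adding partners for its unmatched vertices extends it to an increasing pattern.

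Let $k\ge1$ be maximal with $(3k+1)2^k\le n$. Let the left interval consist of $2^k$ consecutive groups of $k$ points, numbered $v=0,\dots,2^k-1$. Number the right interval starting from one. With independent fair bits $\varepsilon_{l,u}\in\{0,1\}$, define, for $t$ in group $v$,
$$g(t)=t+\sum_{l=0}^k2^l\big(\lfloor v/2^l\rfloor+\varepsilon_{l,\lfloor v/2^l\rfloor}\big).$$
Each summand is nondecreasing in $v$ and at most $2^k$. So $g$ is increasing and fits in the right interval.

An increasing partial map has no cycles other than fixed points. By uniqueness of binary expansions, $g$ and $g'$ agree on a group exactly when all its $k+1$ bits agree. Hence (13) equals $y^{N_k}$, where $y=(1-\rho^2)^{-k}$ and $N_k$ counts the agreeing groups.

The bits sit on the vertices of a binary tree. The corresponding count $N_l$ for a subtree of height $l$ is zero with probability $1/2$, and otherwise is a sum of two independent copies of $N_{l-1}$. The count $N_0$ is a fair bit. Thus $u_l=\mathbb Ey^{N_l}-1$ satisfies
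$$u_0=(y-1)/2,\qquad u_l=u_{l-1}+u_{l-1}^2/2.$$
Take $\rho=1/(2k)$. Then $u_0\le1/(6k)$ and $1/u_l\ge1/u_{l-1}-1/2$, so $u_k<1$. Finally,
$$\Delta=2\rho k2^k/n\ge1/(14k)\ge c/\log n.\qquad∎$$

## APPENDIX D. Proofs of Corollary 3 and Proposition 4

**Proof of Corollary 3.** The contraction argument in C.1 applies to any class omitting a pattern. Part (a) then follows from Theorem 2 and the uniform central limit theorem given by (11) with $m=1$.

For (c), the centered vectors of cell sums computed from $\hat D$ and from $D$ differ in norm by $O_P(mn^{-\delta})$, where $m=M^{2J}$. With probability tending to one, both lie in the ball of radius $2m$. There $\Theta$ has Lipschitz constant $n^{o(1)}$, by (12). So the two variance estimates differ by $o_P(1)$, and Slutsky's lemma applies.

For (b), suppose such intervals exist. Take $n$ even, and shift the laws in case (III) by a mean $\psi$. Fix a small $\epsilon>0$. Under the shifted $P_0$, the length exceeds $2(z+\epsilon)/\sqrt n$ with probability tending to zero, uniformly in $\psi$. The same holds under the shifted mixture, by Cauchy–Schwarz and the bound on (13).

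Now give $\psi$ a standard normal prior. The vector of ones is an eigenvector of $I+\theta_g$ with eigenvalue $3/2$. So the posterior of $\psi$ given $(X,g)$ is normal with variance $(1+2n/3)^{-1}$. With $\Phi$ the standard normal distribution function, the average coverage is at most
$$2\Phi\big((z+\epsilon)\sqrt{2/3}\big)-1+o(1).$$
This is below $0.95$ for small $\epsilon$, a contradiction. ∎

**Proof of Proposition 4.** Suppose the maximum tends to zero in probability. The Gaussian quadratic form $X^\top HX-n$ has mean zero, variance $2\|H\|_F^2$ and kurtosis at most $15$, where $\|\cdot\|_F$ is the Frobenius norm. The Paley–Zygmund inequality therefore forces $\max_{H\in\mathcal H_n}\|H\|_F=o(n)$.

Split $X$ into halves $X',X''$, and index each by the leaves of a complete binary tree. Every tree automorphism $g$ gives a matching that avoids $G_{2413}$. Indeed, the lowest common ancestor of four leaves splits them into an initial and a final part whose images are separated, and $2413$ has no such split. Let $H_g\in\mathcal H_n$ cover this matching.

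Let $e_v$ be the unit Haar vector at an internal vertex $v$. Put $\varepsilon_v=-1$ if $g$ reverses the order of the children of $v$, and $\varepsilon_v=1$ otherwise. The permutation matrix of $g$ is
$$\Pi_g=(2/n)\mathbf 1\mathbf 1^\top+\sum_v\varepsilon_v\,e_ve_{g(v)}^\top.$$

Choose $g$ from the data, working down from the root, by setting
$$\varepsilon_v=\operatorname{sign}\big(\langle X',e_v\rangle\langle X'',e_{g(v)}\rangle\big).$$
Conditionally on $g$, these pairs of Haar coefficients are independent and centered. They have unit variances, covariance $2\varepsilon_v/\pi$ and bounded fourth moments. The two coefficients of the constant vector remain independent standard normals.

Let $H_g^{12}$ be the off-diagonal block of $H_g$. Then
$$\mathbb E[X^\top H_gX\mid g]-n=\frac4\pi\big\langle H_g^{12},\,\Pi_g-(2/n)\mathbf 1\mathbf 1^\top\big\rangle=\frac{2n}\pi+O(\|H_g\|_F).$$
Independence of the pairs also gives $\operatorname{Var}(X^\top H_gX\mid g)\le C\|H_g\|_F^2=o(n^2)$. Hence $X^\top H_gX/n\to1+2/\pi$ in probability, a contradiction. ∎
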